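\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rF}{\mathrm F}
\newcommand{\rC}{\mathrm C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Must the Aggregation Rule Be Identifiable?\\ Uniformly Optimal Learning from Fine and Coarse Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner can often choose between a costly label that reports a whole response vector and a cheap label that reports an unknown weighted average of it.
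For the linear-Gaussian form of this problem, \citet{xu} found the optimal coefficient $\Phi$ and attained cumulative risk $\Phi\log T+O(1)$. They assumed well-identified interior weights, known noise levels, and fixed dimensions.
We remove these assumptions.
From a starting budget $B_0$ onward, one policy has cumulative risk at most $\Phi\{\log(T/B_0)+C\}$, plus a term exponentially small in $B_0$, where $C$ is a universal constant.
The policy has a strictly smaller coefficient when the regression matrix is rank deficient on contrasts, and it also satisfies a time-uniform high-probability bound.
We prove a lower bound that matches up to an additive constant on every fixed neighborhood.
Finally, we show that accumulation over budgets is essential. Whenever the weights determine whether coarse labels should be bought, no policy attains the coefficient $\Phi$ uniformly at a single budget, however large.
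\end{abstract}

\section{Introduction}

Annotation budgets can be spent on labels of different granularity. \citet{xu} gave an exact first-order account of this choice in a linear model. A fine label reports $K$ responses, a coarse label reports their average under unknown weights, and the goal is to predict all $K$ responses. Their main theorem gives an online policy with cumulative risk at most $\Phi\log T+O(1)$ and shows that the explicit coefficient $\Phi$ is locally asymptotically minimax. The theorem requires the weights to be well identified, and the policy must be told how well. Is this requirement necessary?

Suppose a rubric scores both readability and clarity, and the two scores depend on the covariates in nearly the same way. An overall score then says little about how weight is divided between them. This seems damaging, because both the efficient estimator and the best spending share depend on the weights. Moreover, the learner cannot know in advance whether the two criteria coincide or will separate once more data arrive.

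Our approach rests on the fact that a failure of identification is itself useful. If the weights cannot be determined, then some contrast of the responses has a regression vector close to zero. Removing the noise in that contrast saves more variance than any number of coarse labels could. We therefore test the rank in each epoch and either \emph{reduce} the model or \emph{mix} the two resolutions. The resulting bias is appreciable only while a singular value of the contrast matrix is comparable to the current noise level. Each singular value stays in that range for a bounded number of budget doublings, whatever its size. The total cost is therefore free of any conditioning constant.

\textbf{Summary of Contributions.}
We strengthen both halves of Theorem~6 of \citet{xu}, in their model and under their risk criterion.
\begin{itemize}
\item \textbf{The optimal coefficient without identifiability.}
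Our policy needs no bound on the singular values, weights, or norm of the parameter, and it does not know the noise levels. Its total excess over $\Phi/b$, summed over all budgets $b\ge B_0$, is at most $C\Phi$ plus an exponentially small term (Theorem~\ref{thm:main}). The constant $C$ is universal, so the dimensions may grow with the budget. The theorem also gives a smaller coefficient under rank deficiency and a time-uniform bound. Estimated variances, growing dimensions, and time-uniform guarantees were all left open by \citet[Appendix~A.2]{xu}.
\item \textbf{A lower bound with bounded remainder.}
The earlier lower bound matches up to $o(\log T)$ as the neighborhood shrinks. Ours matches up to $O(1)$ on every fixed neighborhood, including neighborhoods of unidentified points (Theorem~\ref{thm:lower}). On large norm balls, the minimax value of the cumulative risk divided by $\Phi$ is $\log(T/B_0)$ up to a universal additive constant (Corollary~\ref{cor:minimax}).
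\item \textbf{A first-order price at any single budget.}
If the break-even boundary passes through the simplex, every policy loses a constant factor at every large budget on some weakly identified instance (Theorem~\ref{thm:single}). Thus the uniform guarantee has no single-budget counterpart, and its remainder cannot be made to vanish.
\end{itemize}

\section{Related Works}

\textbf{Two-resolution supervision and adaptive design.}
The model, the coefficient $\Phi$, and the optimal static share are due to \citet{xu}. We also adopt their plan of tracking an estimated share over dyadic epochs. \citet{fontaine} study online A-optimal design with unknown variances. \citet{armstrong} and \citet{li26} give efficiency bounds for sequential experiments in regular models. We average batch estimates whose nuisance parameters were fitted on earlier batches, as in the online one-step estimator of \citet{vdl} and the batched designs of \citet{li24}. Our concern is uniformity as the nuisance parameter loses identification.

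\textbf{Weak identification.}
Choosing a procedure by testing identification strength is an established idea \citep{andrews}. \citet{bennett} use a product form of the bias to estimate well-identified functionals of weakly identified functions. Our bias also has a product form, and we bound its factors in the manner of \citet{wedin}. The additional step is to sum the product over all noise levels. \citet{yangwu} obtain exact global minimax risks near nonidentification for scalar targets under i.i.d.\ sampling. There the rate becomes slower than parametric, whereas here the rate is unchanged and the constant and the allocation are at issue.

\textbf{Cumulative risk and lower bounds.}
In model selection, cumulative risk can avoid a conflict that is unavoidable at a fixed sample size \citep{yang05,vanerven}. We find a similar separation for the efficiency constant of an adaptive design. Our lower bounds use the weighted van Trees inequality of \citet{gill}. For Theorem~\ref{thm:single} we restrict its underlying identity to an event, which we obtain from the change-of-measure argument of \citet{lai}.

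\section{Problem Setup}

\subsection{Problem Formulation}

The unknown parameter is $(\Theta,w)\in\R^{d\times K}\times\Delta_K$, where $\Delta_K$ is the closed probability simplex and $d\ge K\ge2$. In each round the learner selects a resolution. It then receives a new covariate $x$ with the corresponding label,
\[
Y^{\rF}=\Theta^\top x+\varepsilon^{\rF}\quad\text{at cost }c_{\rF},
\qquad\text{or}\qquad
Y^{\rC}=x^\top u+\varepsilon^{\rC}\quad\text{at cost }c_{\rC},
\qquad u:=\Theta w.
\]
Let the columns of $Q\in\R^{K\times(K-1)}$ be an orthonormal basis of $\one^\perp$. We call $\Theta Q$ the \emph{contrast matrix} and denote its singular values by $\kappa_1\ge\dots\ge\kappa_{K-1}\ge0$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The letter $C$ denotes a universal constant that may change between occurrences.

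\subsection{Key Quantities}

\begin{definition}[Risk]
At each integer budget $b$, a policy reports an estimate $\widehat\Theta_b$ based on the queries completed at total cost at most $b$. Its risk and its cumulative risk from the starting budget $B_0$ are
\[
L_b:=\E\|\widehat\Theta_b-\Theta\|_F^2,
\qquad
\mathfrak R_T:=\sum_{b=B_0}^TL_b .
\]
We also write $\mathsf H_T:=\sum_{b=B_0}^Tb^{-1}$, which lies between $\log(T/B_0)$ and $1+\log(T/B_0)$.
\end{definition}

\begin{definition}[Oracle coefficient]
Let $\sigma_{\rF}^2,\sigma_{\rC}^2$ be the noise variances. Put $v_{\rF}:=c_{\rF}\sigma_{\rF}^2$, $v_{\rC}:=c_{\rC}\sigma_{\rC}^2$, $\rho:=v_{\rF}/v_{\rC}$, and $\lambda:=\rho\|w\|^2$. With $D:=d-K+1$ and $A:=dK-D$, define
\[
\phi(\eta,\lambda):=\frac{A}{1-\eta}+\frac{D}{1-\eta+\eta\lambda},
\qquad
\phi^\star(\lambda):=\min_{0\le\eta<1}\phi(\eta,\lambda),
\qquad
\Phi:=v_{\rF}\phi^\star(\lambda).
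\]
\end{definition}

The coefficient $\Phi$ is the quantity $\Phi_{\mathrm U}^\star$ of \citet{xu}, and we always evaluate it at the parameter under consideration. By their Theorem~3 and its proof, the minimizing coarse share $\eta^\star(\lambda)$ is zero for $\lambda\le\lambda_{\rm c}:=dK/D$. For $\lambda>\lambda_{\rm c}$,
\begin{equation}\label{eq:frontier}
\eta^\star(\lambda)=\frac{q-1}{\lambda-1+q},
\qquad
\phi^\star(\lambda)=\frac{\bigl(\sqrt{A(\lambda-1)}+\sqrt D\bigr)^2}{\lambda},
\qquad
q:=\sqrt{\frac{D(\lambda-1)}{A}}.
\end{equation}
Comparison with $\eta=0$ gives $dK/2\le A\le\phi^\star\le dK$ and $\eta^\star\le1/2$. For $\eta\le1/2$,
\begin{equation}\label{eq:lip}
\frac{\eta\lambda}{(1-\eta+\eta\lambda)^2}\le\frac1{4(1-\eta)}\le\frac12,
\qquad\text{and hence}\qquad
|\phi^\star(\lambda')-\phi^\star(\lambda)|\le\frac D2\Bigl|\log\frac{\lambda'}{\lambda}\Bigr|.
\end{equation}
The second inequality follows by differentiating $\phi$ in $\log\lambda$.

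\subsection{Assumptions}

The following assumptions are in force throughout.

\begin{assumption}[Covariates]\label{ass:x}
The covariates are i.i.d., with $\E[xx^\top]=I_d$ and $\E[\|x\|^2xx^\top]\preceq L_x^2I_d$.
\end{assumption}

This is implied by the bound $\|x\|\le L_x$ that \citet{xu} impose after whitening. It also admits Gaussian covariates, with $L_x^2=d+2$. Taking traces shows that $L_x^2\ge d$.

\begin{assumption}[Noise and costs]
The noises $\varepsilon^{\rF}\sim\mathcal N(0,\sigma_{\rF}^2I_K)$ and $\varepsilon^{\rC}\sim\mathcal N(0,\sigma_{\rC}^2)$ are independent across rounds and independent of the covariates. The variances are positive and unknown. The costs are known positive integers, and $\bar c:=\max\{c_{\rF},c_{\rC}\}$.
\end{assumption}

\begin{assumption}[Protocol]
A query is made in every round. Its resolution depends only on earlier rounds and on independent randomization.
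\end{assumption}

Querying in every round loses no generality, since an estimator may ignore labels. We make no assumption on $(\Theta,w)$. In particular, $\kappa_{K-1}$ may be zero and $w$ may be a vertex of the simplex.

\section{Online Adaptation without Identifiability}

\subsection{The Reduce-or-Mix Policy}

Algorithm~\ref{alg:rom} runs in epochs of nominal length $B_j=2^jB_0$. Before epoch $j$ begins, it fixes a spending share and a linear map $\mathcal L_j$. The map turns that epoch's fine and coarse least-squares estimates into an estimate of $\Theta$. Both choices are governed by the rank test from epoch $j-2$. If that test passes, epoch $j-1$ buys enough coarse labels to estimate the weights.

\begin{algorithm}[!ht]
\caption{Reduce-or-Mix (RoM)}\label{alg:rom}
\begin{algorithmic}[1]
\Require $B_0$, $c_{\rF}$, $c_{\rC}$
\State Set $\zeta_0=0$, $\eta_0=\eta_1=0$, and $\mathcal L_0(X,U)=\mathcal L_1(X,U)=X$.
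\For{$j=0,1,2,\dots$, with $m:=j-2$,}
\State \emph{Reduce.} If $j\ge2$ and test $m$ failed, set $\eta_j=0$ and $\mathcal L_j(X,U)=X-P_mXR_m$.
\State \emph{Mix.} If $j\ge2$ and test $m$ passed, take $\widehat w=\argmin_{w'\in\Delta_K}\|U_{m+1}-X_mw'\|$ and set
\begin{gather*}
\widehat\lambda=\widehat\rho_m\|\widehat w\|^2,\qquad
\eta_j=\eta^\star(\widehat\lambda),\qquad
\nu=\frac{\eta_j\widehat\lambda}{1-\eta_j+\eta_j\widehat\lambda},\\
\mathcal L_j(X,U)=X-\nu P_m(X\widehat w-U)\widehat w^\top/\|\widehat w\|^2 .
\end{gather*}
\State \emph{Track.} Put $f_j=(1-\zeta_j)(1-\eta_j)$. Let $G_{\rF},G_{\rC}$ be the Gram matrices of this step's fine and coarse queries. Define the two clocks
\[
c_{\rF}\lambda_{\min}(G_{\rF})/f_j,\qquad c_{\rC}\lambda_{\min}(G_{\rC})/(1-f_j).
\]
Query the resolution with the smaller clock, fine on ties, until both reach $B_j$.
\State For $0<s\le B_j$, let $X_j(s)$ and $U_j(s)$ be the least-squares estimates of $\Theta$ and $u$ from these queries when both clocks have first reached $s$. Put $X_j=X_j(B_j)$ and $U_j=U_j(B_j)$.
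\State \emph{Calibrate.} With $k_j=\lceil16d\,2^{j/2}\rceil$, buy $d+k_j$ further labels of each resolution and estimate the two variances. Set $\widehat\rho_j=c_{\rF}\widehat\sigma_{\rF}^2/(c_{\rC}\widehat\sigma_{\rC}^2)$ and $\tau_j=24\,\widehat\sigma_{\rF}\sqrt{dc_{\rF}/B_j}$.
\State \emph{Test.} Let $\widehat r_j$ count the singular values of $X_jQ$ above $\tau_j$, and let $\widehat\kappa_j=\sigma_{\min}(X_jQ)$. Test $j$ passes if $\widehat r_j=K-1$. Set $\zeta_{j+1}=\tau_j/(2\widehat\kappa_j)$ if it passes and $\zeta_{j+1}=0$ otherwise.
\State Let $P_j$ project onto the orthogonal complement of the top $\widehat r_j$ left singular vectors of $X_jQ$. Let $R_j=QVV^\top Q^\top$, where $V$ holds its last $K-1-\widehat r_j$ right singular vectors.
\EndFor
\end{algorithmic}
\end{algorithm}

If $f_j=1$, the coarse clock is taken to be infinite, and $\mathcal L_j$ does not use $U$. Since $\zeta_j,\eta_j\le1/2$, we always have $f_j\ge1/4$.

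To estimate a variance, collect the $d+k_j$ calibration responses in a vector, using the first coordinate for fine labels. Project it onto a $k_j$-dimensional subspace that is orthogonal to the design columns and chosen from the covariates alone. The estimate is the squared length divided by $k_j$. Thus $k_j\widehat\sigma_{\rF}^2/\sigma_{\rF}^2$ and $k_j\widehat\sigma_{\rC}^2/\sigma_{\rC}^2$ are independent $\chi^2_{k_j}$ variables, independent of all earlier data.

The estimate at budget $b\ge B_0$ is a weighted average with deterministic weights:
\begin{equation}\label{eq:avg}
\begin{gathered}
t_b:=b-\tfrac12B_0^{1/4}b^{3/4},
\qquad
s_j=s_j(b):=\min\{B_j,(t_b+B_0-B_j)_+\},\\
\overline\Theta_b:=\frac1{t_b}\sum_{j:\,s_j>0}s_j\,\mathcal L_j\bigl(X_j(s_j),U_j(s_j)\bigr).
\end{gathered}
\end{equation}
Note that $\sum_js_j=t_b$. Call $b$ \emph{late} if the queries needed for $\overline\Theta_b$ are not completed within budget $b$. RoM reports $\widehat\Theta_b=0$ if $b$ is late and $\widehat\Theta_b=\overline\Theta_b$ otherwise.

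\subsection{A Uniform Guarantee}

For $0\le r\le K-2$, let $A_r:=dK-(d-r)(K-1-r)$. This quantity increases with $r$, and $A_{K-2}=A-1$.

\begin{theorem}[Uniformly optimal online adaptation]\label{thm:main}
There is a universal constant $C$ with the following property. Let $B_0\ge C\bar cL_x^2$, and put
$\varpi:=CdB_0\exp\{-B_0/(C\bar cL_x^2)\}$.
For every $\Theta\in\R^{d\times K}$, $w\in\Delta_K$, and $\sigma_{\rF},\sigma_{\rC}>0$, RoM satisfies the following.
\begin{itemize}
\item[(a)] The total excess risk obeys
\begin{equation}\label{eq:main}
\sum_{b=B_0}^\infty\Bigl(L_b-\frac{\Phi}{b}\Bigr)_+\le C\Phi+\varpi\|\Theta\|_F^2 ,
\end{equation}
and $\mathfrak R_T\le\Phi\{\log(T/B_0)+C\}+\varpi\|\Theta\|_F^2$ for every $T\ge B_0$.
\item[(b)] If $\Theta Q$ has rank $r\le K-2$, then \eqref{eq:main} holds with $\Phi/b$ replaced by $\Phi_r/b$, where $\Phi_r:=v_{\rF}(A_r+\frac12)<\Phi$.
\item[(c)] Let $\ell_T:=2+\log(T/B_0)$ and $\delta\in(0,1)$. With probability at least $1-\delta-\varpi$, simultaneously for all $T\ge B_0$,
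\[
\sum_{b=B_0}^T\|\widehat\Theta_b-\Theta\|_F^2\le\Phi\Bigl\{\log\frac T{B_0}+\frac C\delta\sqrt{\ell_T}\,\log\ell_T\Bigr\}.
\]
\end{itemize}
\end{theorem}

Part~(a) recovers the upper bound of \citet{xu} on their regular class. Their remainder depends on the dimensions, costs, and variances, and on three regularity bounds that their policy takes as inputs. Because \eqref{eq:main} sums positive parts, it controls every window of budgets, and early savings cannot hide later losses. Part~(b) gives a coefficient of order $v_{\rF}d(r+1)$ in place of $v_{\rF}dK$.

Some term involving $\|\Theta\|_F$ is unavoidable. For Rademacher covariates, with probability at least $2^{-b}$ every covariate seen by budget $b$ is orthogonal to $e_1-e_2$. On that event the data do not distinguish between multiples of $(e_1-e_2)\one^\top$. Increasing $B_0$ by a logarithmic factor absorbs the term into $C\Phi$, as in Corollary~\ref{cor:minimax}.

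\textbf{Proof roadmap.}
Each epoch's error is a martingale difference plus a predictable bias. Lemma~\ref{lem:bias} bounds the bias by a count of the singular values near the noise level. Lemma~\ref{lem:epoch} controls both the bias and the excess variance by a sequence whose sum is at most $CK$. Lemma~\ref{lem:late} shows that late budgets are rare. Appendix~\ref{app:main} combines the three. To keep the constant universal, it pairs the nuclear norm of the bias with the operator norm of the noise.

\begin{lemma}[Bias at one noise level]\label{lem:bias}
Let $\epsilon>0$ and $\alpha\ge1$. Let $P$ be an orthogonal projector on $\R^d$, and let $R$ be a matrix with columns in $\one^\perp\subset\R^K$. Suppose that $\|P\Theta Q\|\le\alpha\epsilon$, $\|\Theta R\|\le\alpha\epsilon$, and $\|R\|\le\alpha$. Then, with $\mu:=\sum_k\min\{\kappa_k/\epsilon,\epsilon/\kappa_k\}$,
\[
\|P\Theta R\|_*\le\alpha^2\epsilon\mu,
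\qquad
\|P\Theta R\|_F^2\le\alpha^3\epsilon^2\mu .
\]
\end{lemma}

The noise level of epoch $m$ is $\epsilon_m:=2\sqrt{dv_{\rF}/B_m}$. Define
\[
\mu_{m,k}:=\min\Bigl\{\frac{\kappa_k}{\epsilon_m},\frac{\epsilon_m}{\kappa_k}\Bigr\},
\qquad
\omega_m:=\sum_{k=1}^{K-1}\mu_{m,k}+K\sqrt{\mu_{m,K-1}},
\qquad
\gamma_j:=\omega_{j-2}+K2^{-j/4},
\]
with $\omega_{-2}=\omega_{-1}=0$. Since $\epsilon_m$ is geometric, $\sum_m\sqrt{\mu_{m,k}}\le2/(1-2^{-1/4})$ for every value of $\kappa_k$. Therefore
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\gamma_j\le CK\qquad\text{for every }\Theta .
\end{equation}
Let $\cF_j$ be generated by everything observed before epoch $j$, and let $\cF_{-2}=\cF_{-1}=\cF_0$.

\begin{lemma}[Error of one epoch]\label{lem:epoch}
For $0<s\le B_j$, write $\mathcal L_j(X_j(s),U_j(s))-\Theta=\xi_j(s)+\beta_j$, where $\beta_j:=\mathcal L_j(\Theta,u)-\Theta$. Then $\E[\xi_j(s)\mid\cF_j]=0$, and
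\begin{align}
\E[\|\xi_j(s)\|_F^2\mid\cF_{j-2}]&\le(\Phi+Cdv_{\rF}\gamma_j)/s,
&\E\|\xi_j(s)\|^4&\le C(dv_{\rF}/s)^2,\label{eq:noise}\\
\E\|\beta_j\|_F^2&\le C\epsilon_j^2\gamma_j,
&\E\|\beta_j\|_*^2&\le C\epsilon_j^2\gamma_j^2.\label{eq:bias}
\end{align}
If $\Theta Q$ has rank $r\le K-2$, then $\Phi$ may be replaced by $\Phi_r$.
\end{lemma}

\begin{proof}[Proof sketch]
A reducing epoch has variance coefficient at most $A-1$, which is below $\phi^\star(\lambda)$ for every $\lambda$. When $\kappa_{K-1}$ is below the noise level, this margin pays for the rare tests that pass by mistake. When $\kappa_{K-1}$ is above it, the exploration share and the error in $\widehat w$ decay geometrically. The complete proof is in Appendix~\ref{app:epoch}.
\end{proof}

\begin{lemma}[Cost of tracking]\label{lem:late}
Under the conditions of Theorem~\ref{thm:main}, $\sum_{b\ge B_0}\Pr(b\text{ is late})\le\varpi$.
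\end{lemma}

\section{Limits of Uniform Adaptation}

The lower bounds in this section apply even to policies that know the variances and the horizon.

\subsection{A Lower Bound with Bounded Remainder}

\begin{theorem}[Fixed neighborhoods]\label{thm:lower}
Let $\mathcal U$ be a nonempty relatively open subset of $\R^{d\times K}\times\Delta_K$. There is a finite $C_{\mathcal U}$, depending only on $\mathcal U$ and $v_{\rF}$, such that for every policy and all $1\le B_0\le T$,
\[
\sup_{(\Theta,w)\in\mathcal U}\bigl(\mathfrak R_T-\Phi\,\mathsf H_T\bigr)\ge-\frac{C_{\mathcal U}}{B_0}.
\]
\end{theorem}

\begin{corollary}[Nonasymptotic minimax value]\label{cor:minimax}
There is a universal $C$ such that, if $\Lambda\ge d^4$ and $T\ge B_0\ge C\bar cL_x^2\log(\Lambda L_x\bar c/c_{\rF})$, then
\[
-\frac C{dK}\le\inf_{\text{policies}}\ \sup_{\|\Theta\|\le\Lambda\sigma_{\rF},\ w\in\Delta_K}\Bigl(\frac{\mathfrak R_T}{\Phi}-\log\frac T{B_0}\Bigr)\le C .
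\]
\end{corollary}

\textbf{Proof roadmap.}
Both lower bounds follow by summing Lemma~\ref{lem:info} over budgets. The lemma perturbs each parameter along its own least favorable directions. It therefore avoids the loss proportional to the radius that comes from freezing those directions at the center of the prior.

\begin{definition}[Box prior]\label{def:prior}
Fix $\kappa>0$, $\delta\in(0,1]$, a matrix $\Theta^\circ$ with $\sigma_{\min}(\Theta^\circ Q)\ge2$, and $w^\circ\in\Delta_K$ with all entries at least $\delta$. The box prior $\Pi$ is the law of
\[
(\Theta,w)=\bigl(\kappa(\Theta^\circ+\Xi),\ w^\circ+Qh\bigr).
\]
Here the $p:=dK+K-1$ coordinates of $(\Xi,h)$ are independent, each with density proportional to $\cos^2(\pi\sqrt p\,z/(2\delta))$ on $|z|\le\delta/\sqrt p$.
\end{definition}

On the support, $\|\Xi\|_F^2+\|h\|^2\le\delta^2$. Hence $w\in\Delta_K$ and $\sigma_{\min}(\Theta Q)\ge\kappa$. Let $\bar\eta_b$ denote the fraction of budget $b$ spent on coarse queries.

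\begin{lemma}[Information inequality with remainder]\label{lem:info}
For a box prior, any policy, and any $b\ge1$, put $n:=b\kappa^2/v_{\rF}$. Then
\[
\frac{\E_\Pi[bL_b-\Phi]}{v_{\rF}}\ge
\E_\Pi\bigl[\bar\eta_b(dK-D\lambda)_+\bigr]
+\frac b{v_{\rF}}\E_\Pi\|\widehat\Theta_b-\Theta-S_b^\star\|_F^2
-\frac{Cd^7}{\delta^2n},
\]
where $S_b^\star$ is the rescaled score defined in \eqref{eq:sstar}.
\end{lemma}

\subsection{The Price at a Single Budget}

As $w$ ranges over the simplex, $\lambda$ ranges over $[\rho/K,\rho]$. The condition below therefore says that coarse labels are worth buying for some weights and strictly wasteful for others.

\begin{theorem}[No uniform efficiency at one budget]\label{thm:single}
Suppose that $\rho/K<\lambda_{\rm c}<\rho$. There is a finite $N$, depending only on the dimensions, costs, variances, and covariate law, with the following property. For every $B_0\ge N$, every $T\ge2B_0$, and every policy,
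\[
\sup\bigl(B_0L_{B_0}-\Phi\bigr)\ge\frac{v_{\rF}}{2N},
\qquad
\sup\bigl(\mathfrak R_T-\Phi\,\mathsf H_T\bigr)\ge\frac{v_{\rF}}{4N}.
\]
Both suprema are over $\|\Theta\|\le3\sqrt{Nv_{\rF}/B_0}$ and $w\in\Delta_K$.
\end{theorem}

On any fixed ball $\|\Theta\|\le\Lambda$, it follows that $\liminf_{b\to\infty}\inf_{\text{policies}}\sup_{\Theta,w}bL_b/\Phi>1$. The hard instance changes with $b$. By Theorem~\ref{thm:main}, no single instance can remain hard for RoM over many budget doublings.

\textbf{Proof roadmap.}
By the first term in Lemma~\ref{lem:info}, a nearly efficient policy gathers only a bounded amount of coarse information when $\lambda<\lambda_{\rm c}$. With probability bounded away from zero, it then also buys almost no coarse labels when $\lambda>\lambda_{\rm c}$. On that event its error cannot be close to $S_b^\star$, which contradicts the second term. Appendix~\ref{app:single} gives the proof.

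\section{Discussion and Conclusion}

The optimal cumulative-risk coefficient for two-resolution supervision can be attained without identifying the aggregation rule or knowing the noise levels. Up to an exponentially small term, the total price is a universal multiple of that coefficient. At a single budget, weak identification can force a first-order loss.

We keep Gaussian noise, known covariate covariance, and a resolution choice made before the covariate is seen. We have not optimized the universal constants or evaluated RoM numerically. Theorem~\ref{thm:single} shows that a positive remainder is necessary, but it does not determine the best dependence of that remainder on $d$ and $K$.

\appendix
\section*{Appendix Roadmap}
Appendices~\ref{app:main}--\ref{app:late} prove Theorem~\ref{thm:main} and its three lemmas. Appendices~\ref{app:lower}--\ref{app:single} prove the lower bounds.

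\section{Proof Details}

We use three published inequalities.
\begin{itemize}
\item[(I1)] A standard Gaussian $d\times K$ matrix has operator norm above $\sqrt d+\sqrt K+t$ with probability at most $e^{-t^2/2}$, for $t\ge0$ \citep[Theorem~II.13]{davidson}.
\item[(I2)] For independent random symmetric matrices $Y_i$, $t\in\R$, and $\theta>0$, we have $\Pr(\lambda_{\max}(\sum_iY_i)\ge t)\le e^{-\theta t}\tr\exp(\sum_i\log\E e^{\theta Y_i})$ \citep[Theorem~3.6]{tropp}.
\item[(I3)] For martingale differences $Y_j$, positive nondecreasing numbers $a_j$, and $t>0$, we have $\Pr(\sup_n|\sum_{j\le n}Y_j|/a_n>t)\le t^{-2}\sum_j\E Y_j^2/a_j^2$ \citep{chow}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The sequence $t_b$ is increasing, $b/2\le t_b\le b$, and
\begin{equation}\label{eq:clock}
\sum_{b\ge B_0}\Bigl(\frac1{t_b}-\frac1b\Bigr)\le\sum_{b\ge B_0}B_0^{1/4}b^{-5/4}\le5 .
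\end{equation}
If $s_j(b)>0$, then $B_j\le2t_b\le2b$. Also $\sum_{j:B_j\le2b}\sqrt{B_j}\le C\sqrt b$. Put
$\bar\gamma_b:=b^{-3/2}\sum_{j:B_j\le2b}\sqrt{B_j}\,\gamma_j$.
Exchanging the sums and using \eqref{eq:sum} gives $\sum_b\bar\gamma_b\le C\sum_j\gamma_j\le CK$.

\paragraph{Expected risk.}
Let $M_b:=\sum_js_j\xi_j(s_j)$ and $\bar\beta_b:=\sum_js_j\beta_j$, omitting terms with $s_j=0$. By \eqref{eq:avg},
\begin{equation}\label{eq:split}
t_b^2\|\overline\Theta_b-\Theta\|_F^2\le\|M_b\|_F^2+Y_b,
\qquad
Y_b:=2\|M_b\|\,\|\bar\beta_b\|_*+\|\bar\beta_b\|_F^2 .
\end{equation}
The terms of $M_b$ are martingale differences. Hence \eqref{eq:noise} and $s_j\le\sqrt{2bB_j}$ give
\[
\E\|M_b\|_F^2\le\sum_js_j(\Phi+Cdv_{\rF}\gamma_j)\le\Phi t_b+Cdv_{\rF}b^2\bar\gamma_b .
\]
Minkowski's inequality, with \eqref{eq:noise} and \eqref{eq:bias}, gives
\begin{gather*}
(\E\|M_b\|^2)^{1/2}\le C\sqrt{dv_{\rF}b},
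\qquad
(\E\|\bar\beta_b\|_*^2)^{1/2}\le C\sqrt{dv_{\rF}}\,b^{3/2}\bar\gamma_b,\\
\E\|\bar\beta_b\|_F^2\le Cdv_{\rF}\Bigl(\sum_{j:B_j\le2b}\sqrt{B_j\gamma_j}\Bigr)^2\le Cdv_{\rF}b^2\bar\gamma_b,
\end{gather*}
where the last step is Cauchy--Schwarz. Thus $\E Y_b\le Cdv_{\rF}b^2\bar\gamma_b$, and
\[
L_b\le\frac{\Phi}{t_b}+Cdv_{\rF}\bar\gamma_b+\|\Theta\|_F^2\Pr(b\text{ is late}).
\]
Part~(a) now follows from \eqref{eq:clock}, Lemma~\ref{lem:late}, and $dKv_{\rF}\le2\Phi$. The same calculation with $\Phi_r$ in \eqref{eq:noise} proves part~(b).

\paragraph{Time-uniform bound.}
With probability at least $1-\varpi$, no budget is late. By Markov's inequality, $\sum_bY_b/t_b^2\le C\Phi/\delta$ with probability at least $1-\delta/2$. It remains to bound the first term of \eqref{eq:split}.

Let $M_{b,j}:=\sum_{i\le j}s_i\xi_i(s_i)$, and define the $\cF_{j+1}$-measurable variable
\[
\Gamma_j:=\sum_{b\ge B_0}t_b^{-2}\bigl(\|M_{b,j}\|_F^2-\|M_{b,j-1}\|_F^2\bigr).
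\]
Only budgets $b\ge B_j/2$ contribute, and over these $\sum_bt_b^{-2}\le C/B_j$. By \eqref{eq:noise} and $\|\cdot\|_F\le\sqrt K\|\cdot\|$, we have $\E\|M_{b,j}\|_F^4\le C(\Phi B_j)^2$. Therefore
\[
\E\Gamma_j^2\le C\Phi^2,
\qquad
\E[\Gamma_j\mid\cF_{j-2}]\le\Phi\sum_{b\ge B_0}\frac{s_j(b)}{t_b^2}+Cdv_{\rF}\gamma_j .
\]
Given $T$, let $n$ be the last index with $s_n(T)>0$. Then $B_{n+1}\le4T$ and $n\le C\ell_T$. Telescoping gives $\sum_{b\le T}\|M_b\|_F^2/t_b^2\le\sum_{j\le n}\Gamma_j$. Moreover,
\[
\sum_{j\le n}\sum_{b\ge B_0}\frac{s_j(b)}{t_b^2}\le\sum_{b=B_0}^T\frac1{t_b}+B_{n+1}\sum_{b>T}\frac1{t_b^2}\le\log\frac T{B_0}+C .
\]
Along each residue class of $j$ modulo $3$, the variables $\Gamma_j-\E[\Gamma_j\mid\cF_{j-2}]$ are martingale differences. Apply (I3) to each class with $a_j=\sqrt{j+1}\log(j+2)$. With probability at least $1-\delta/2$, their sum over $j\le n$ is at most $C\Phi a_n/\sqrt\delta$ for all $n$. Together with \eqref{eq:sum}, these bounds prove part~(c). \qed

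\subsection{Proof of Lemma~\ref{lem:bias}}

Take a singular value decomposition $\Theta Q=\sum_k\kappa_ka_kb_k^\top$, omitting zero singular values. We have
\[
\kappa_k\|Pa_k\|=\|P\Theta Qb_k\|\le\alpha\epsilon .
\]
Since $R=QQ^\top R$, we also have $\kappa_k\|R^\top Qb_k\|=\|(\Theta R)^\top a_k\|\le\alpha\epsilon$. Both $\|Pa_k\|$ and $\|R^\top Qb_k\|$ are at most $\alpha$, so both are at most $\alpha\min\{1,\epsilon/\kappa_k\}$. From $P\Theta R=\sum_k\kappa_k(Pa_k)(R^\top Qb_k)^\top$ we obtain
\[
\|P\Theta R\|_*\le\alpha^2\sum_k\kappa_k\min\{1,\epsilon/\kappa_k\}^2=\alpha^2\epsilon\mu .
\]
The second claim follows from $\|P\Theta R\|_F^2\le\|\Theta R\|\,\|P\Theta R\|_*$. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

\paragraph{Least-squares errors.}
Put $Z_j(s):=X_j(s)-\Theta$, $z_j(s):=U_j(s)-u$, and $Z_j:=Z_j(B_j)$. Given $\cF_j$, the tracking rule depends only on covariates. It terminates almost surely by the law of large numbers. Conditionally on $\cF_j$ and these covariates, $Z_j(s)$ and $z_j(s)$ are therefore independent centered Gaussians. They have the forms $\sigma_{\rF}G_{\rF}^{-1/2}$ times a standard Gaussian matrix and $\sigma_{\rC}G_{\rC}^{-1/2}$ times a standard Gaussian vector. The clocks ensure that
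\begin{equation}\label{eq:cov}
\sigma_{\rF}^2G_{\rF}^{-1}\preceq\frac{v_{\rF}}{f_js}I_d,
\qquad
\sigma_{\rC}^2G_{\rC}^{-1}\preceq\frac{v_{\rC}}{(1-f_j)s}I_d,
\qquad
1-f_j=\zeta_j+(1-\zeta_j)\eta_j .
\end{equation}
Since $\mathcal L_j$ is linear and $\cF_j$-measurable, $\xi_j(s)=\mathcal L_j(Z_j(s),z_j(s))$ is conditionally centered.

For $j\le1$ we have $\beta_j=0$, $\xi_j(s)=Z_j(s)$, and $\gamma_j\ge K/2$. The lemma then follows from \eqref{eq:cov} and (I1). From now on $j=m+2\ge2$ and $\epsilon:=\epsilon_m=2\epsilon_j$.

\paragraph{Pilot errors.}
Let $\varrho:=\max\{\widehat\rho_m/\rho,\rho/\widehat\rho_m\}-1$ and $\zeta:=\zeta_{m+1}$. Define
\[
W:=\max\Bigl\{\frac{\|Z_m\|}{\epsilon},\ \frac{\tau_m}{\epsilon},\ \frac{\epsilon}{\tau_m},\ \frac{\sqrt{(1+\varrho)\rho\zeta}\,\|U_{m+1}-u\|}{\epsilon}\Bigr\}\ge1,
\]
where the last entry is omitted if $\zeta=0$. Note that $\tau_m/\epsilon=12\widehat\sigma_{\rF}/\sigma_{\rF}$. For $k\ge32$, the variable $\chi^2_k/k$ has variance $2/k$ and universally bounded moments of orders $8$ and $-8$. With \eqref{eq:cov}, (I1), and $K\le d$, this gives
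\begin{equation}\label{eq:W}
\E[W^{16}+(1+\varrho)^8\mid\cF_m]\le C,
\qquad
\E[\varrho\mid\cF_m]\le Ck_m^{-1/2}\le C2^{-j/4}.
\end{equation}
For the last entry of $W$, we first condition on $\cF_{m+1}$ and use $1-f_{m+1}\ge\zeta$.

Define the events $\mathcal G_i:=\{\|Z_i\|\le5\epsilon_i,\ \tau_i\ge6\epsilon_i\}$. Apply (I1) with $t=3\sqrt d$ and the Chernoff bound $\Pr(\chi_k^2\le k/4)\le(e^{3/4}/4)^{k/2}$. This yields
\begin{equation}\label{eq:good}
\Pr(\mathcal G_i^c\mid\cF_i)\le e^{-9d/2}+e^{-5d}\le2e^{-4d}.
\end{equation}
On $\mathcal G_i$, Weyl's inequality shows that $\kappa_{r+1}\le\epsilon_i$ implies $\widehat r_i\le r$.

\paragraph{Conditional variance.}
In a reducing epoch, $\mathcal L_j$ acts on $X$ as an orthogonal projection of rank $\Psi:=A_{\widehat r_m}\le A-1$. So $\E[\|\xi_j(s)\|_F^2\mid\cF_j]\le v_{\rF}\Psi/((1-\zeta_j)s)$.

In a mixing epoch, $P_m$ has rank $D$. Thus $\mathcal L_j$ multiplies $D$ orthonormal coordinates of $X$ by $1-\nu$ and fixes the other $A$. By \eqref{eq:cov},
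\[
\E[\|\xi_j(s)\|_F^2\mid\cF_j]\le\frac{v_{\rF}}{(1-\zeta_j)s}
\Bigl\{\frac{A+D(1-\nu)^2}{1-\eta_j}+\frac{D\nu^2}{\eta_j\widehat\lambda}\cdot\frac{\widehat\rho_m}{\rho}\Bigr\},
\]
where the last term is zero if $\eta_j=0$. If the factor $\widehat\rho_m/\rho$ is replaced by $1$, the braces equal $\Psi:=\phi^\star(\widehat\lambda)$. Also $\nu^2/(\eta_j\widehat\lambda)\le1/2$ by \eqref{eq:lip}.

In both modes $\Psi\le dK$ and $(1-\zeta_j)^{-1}\le1+2\zeta_j\le2$. Hence
\begin{equation}\label{eq:var}
\E[\|\xi_j(s)\|_F^2\mid\cF_j]\le\frac{v_{\rF}}s\bigl(\Psi+2dK\zeta_j+d\varrho\bigr).
\end{equation}
By \eqref{eq:W}, the term $d\varrho$ has conditional mean at most $Cd\gamma_j$.

The fine part of $\xi_j(s)$ has operator norm at most $2\|Z_j(s)\|$. The coarse part has norm at most that of $\nu z_j(s)/\|\widehat w\|$, whose conditional covariance is at most $(1+\varrho)v_{\rF}I_d/s$. The fourth-moment bound in \eqref{eq:noise} follows from (I1) and \eqref{eq:W}.

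\paragraph{Bias in a reducing epoch.}
Here $\beta_j=-P_m\Theta R_m$. By construction $\|P_mX_mQ\|\le\tau_m$ and $\|X_mR_m\|\le\tau_m$. Thus $\|P_m\Theta Q\|$ and $\|\Theta R_m\|$ are at most $2W\epsilon$. Lemma~\ref{lem:bias} with $\alpha=2W$, together with \eqref{eq:W}, shows that reducing epochs contribute at most the right sides of \eqref{eq:bias}.

\paragraph{Weights in a mixing epoch.}
If $\max\{\rho,\widehat\rho_m\}\le1$, then $\nu=0$, $\beta_j=0$, and $\Psi=dK=\phi^\star(\lambda)$. Such outcomes contribute no bias and no excess in $\Psi$. On all other outcomes $(1+\varrho)\rho\ge1$, so $\|U_{m+1}-u\|\le W\epsilon/\sqrt\zeta$. We restrict the bounds on mixing epochs to these outcomes.

Put $g:=\widehat w-w$. Then $g\in\one^\perp$ and $\|g\|\le\sqrt2$. The point $X_m\widehat w$ is the projection of $U_{m+1}$ onto the convex set $X_m\Delta_K$, which contains $X_mw$. Therefore $\|X_mg\|\le\|U_{m+1}-X_mw\|\le2W\epsilon/\sqrt\zeta$. Using $\widehat\kappa_m=\tau_m/(2\zeta)$ and $\Theta=X_m-Z_m$, we obtain
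\begin{equation}\label{eq:g}
\|g\|\le4W^2\sqrt\zeta,
\qquad
\|\Theta g\|\le4W\epsilon/\sqrt\zeta,
\qquad
\|P_m\Theta Q\|=\|P_mZ_mQ\|\le W\epsilon .
\end{equation}
The bias $\beta_j=-\nu P_m\Theta g\widehat w^\top/\|\widehat w\|^2$ has rank at most one. Simplex vectors have norm at least $K^{-1/2}$. This and \eqref{eq:lip} give
\begin{equation}\label{eq:mix}
\|\beta_j\|_*=\|\beta_j\|_F\le\sqrt K\|P_m\Theta g\|,
\qquad
\Psi\le\phi^\star(\lambda)+d\varrho+d\sqrt K\|g\| .
\end{equation}
It remains to bound the mean of $\Psi+2dK\zeta_j$ and the bias from mixing epochs. We distinguish two deterministic cases.

\paragraph{Case 1: $\kappa_{K-1}>\epsilon_{m+1}$.}
Put $\theta:=\epsilon/\kappa_{K-1}\le\sqrt2$. Then $\theta\le2\mu_{m,K-1}$, so $K\theta$ and $K\sqrt\theta$ are at most $C\omega_m$. If test $i$ passes, then $\tau_i/\widehat\kappa_i\le1$ and $\kappa_{K-1}\le\widehat\kappa_i+\|Z_i\|$. Hence, whether or not it passes,
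\[
2\zeta_{i+1}\le(\tau_i+\|Z_i\|)/\kappa_{K-1}.
\]
Taking $i=m+1$ gives $\E[\zeta_j\mid\cF_m]\le C\theta$. Taking $i=m$ gives $\zeta\le W\theta$, so $\|g\|\le4W^3\sqrt\theta$ in a mixing epoch. A reducing epoch has $\Psi\le\phi^\star(\lambda)$. By \eqref{eq:W} and \eqref{eq:mix},
\[
\E[\Psi+2dK\zeta_j\mid\cF_m]\le\phi^\star(\lambda)+Cd\bigl(2^{-j/4}+\sqrt{K\theta}+K\theta\bigr)\le\phi^\star(\lambda)+Cd\gamma_j .
\]
With \eqref{eq:var}, this proves \eqref{eq:noise}. In a mixing epoch, \eqref{eq:g} and \eqref{eq:mix} give $\|\beta_j\|_*^2\le16W^8\epsilon^2K\theta$. Since $K\theta\le C\min\{\omega_m,\omega_m^2\}$, this proves \eqref{eq:bias}.

\paragraph{Case 2: $\kappa_{K-1}\le\epsilon_{m+1}$.}
Take any $r\le K-2$ with $\kappa_{r+1}\le\epsilon_{m+1}$. The choice $r=K-2$ is always allowed, and so is the rank of $\Theta Q$ when that rank is at most $K-2$. On $\mathcal G_m\cap\mathcal G_{m+1}$ both tests fail, $\Psi\le A_r$, and $\zeta_j=0$. On the complement, $\Psi+2dK\zeta_j\le2dK$. By \eqref{eq:good},
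\[
\E[\Psi+2dK\zeta_j\mid\cF_m]\le A_r+8d^2e^{-4d}\le A_r+\tfrac12<\phi^\star(\lambda).
\]
This proves \eqref{eq:noise}, including its version with $\Phi_r$.

A mixing epoch can now occur only on $\mathcal G_m^c$. In such an epoch $\widehat\kappa_m\le\epsilon+\|Z_m\|\le2W\epsilon$, so $1/\zeta\le4W^2$. Then \eqref{eq:g} gives $\|\Theta g\|\le8W^2\epsilon$. Apply Lemma~\ref{lem:bias} with $R=g$ and $\alpha=8W^2$. By \eqref{eq:mix},
\[
\|\beta_j\|_*^2=\|\beta_j\|_F^2\le CKW^8\epsilon^2\min\{\omega_m,\omega_m^2\}.
\]
Cauchy--Schwarz, \eqref{eq:W}, and \eqref{eq:good} give $\E[KW^81_{\mathcal G_m^c}]\le CKe^{-2d}\le C$. This proves \eqref{eq:bias}. \qed

\subsection{Proof of Lemma~\ref{lem:late}}\label{app:late}

Let $G_k$ be the Gram matrix of $k$ independent covariates. Assumption~\ref{ass:x} and the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ give $\E e^{-\theta xx^\top}\preceq\exp(-\theta+\theta^2L_x^2/2)I_d$. For $a<k$, (I2) with $\theta=(k-a)/(kL_x^2)$ yields
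\begin{equation}\label{eq:gram}
\Pr\bigl(\lambda_{\min}(G_k)\le a\bigr)\le d\exp\{-(k-a)^2/(2kL_x^2)\}.
\end{equation}

Fix $b$, put $z:=b/B_0$, and let $n$ be the last index with $s_n(b)>0$. Then $2^n\le2z$, so $n+1\le Cz^{1/8}$. The spare budget is $b-t_b=B_0z^{3/4}/2$. The calibrations before epoch $n$ cost at most $C\bar cd\sqrt z$. This is at most half of the spare budget once $B_0/(\bar cL_x^2)$ exceeds a universal constant.

The remaining queries form at most $2(n+1)$ streams, one for each epoch and resolution. The resolution is chosen before the covariate, so we may take each stream's covariates from its own pre-drawn i.i.d.\ sequence. A stream whose clock has reached $s_j$ is not queried while the other clock is below $s_j$. Each stream therefore contributes exactly the queries needed for its smallest Gram eigenvalue to reach an $\cF_j$-measurable target $a$. This target is $f_js_j/c_{\rF}$ or $(1-f_j)s_j/c_{\rC}$. If $c$ denotes the stream's unit cost, the products $ca$ sum to $t_b$.

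Allow each stream the extra cost $h:=B_0z^{3/4}/(8(n+1))$. Then $B_0z^{5/8}/C\le h\le b$, and $h\ge2\bar c$ under the condition on $B_0$. For $k=\lfloor a+h/c\rfloor$ we have $k-a\ge h/(2c)$ and $k\le2b/c$. By \eqref{eq:gram}, the stream exceeds its allowance with probability at most $d\exp\{-h^2/(16cbL_x^2)\}$. Hence
\[
\Pr(b\text{ is late})\le Cdz^{1/8}\exp(-\alpha z^{1/4}),
\qquad
\alpha:=\frac{B_0}{C\bar cL_x^2}\ge1 .
\]
Finally, $\exp(-\alpha z^{1/4})\le e^{-\alpha}\exp(1-z^{1/4})$. Summing over $b\ge B_0$ gives at most $CdB_0e^{-\alpha}$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}}\label{app:lower}

Drop the two nonnegative terms in Lemma~\ref{lem:info}, multiply by $v_{\rF}/b$, and sum over $b$. Every box prior satisfies
\begin{equation}\label{eq:bayes}
\E_\Pi[\mathfrak R_T-\Phi\,\mathsf H_T]\ge-\frac{Cd^7v_{\rF}^2}{\delta^2\kappa^2B_0}.
\end{equation}
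The set $\mathcal U$ contains a point $(\Theta_1,w^\circ)$ with $w^\circ$ interior and $\Theta_1Q$ of full column rank. Take $\kappa=\sigma_{\min}(\Theta_1Q)/2$ and $\Theta^\circ=\Theta_1/\kappa$. For small $\delta$ the prior is supported in $\mathcal U$, and \eqref{eq:bayes} proves Theorem~\ref{thm:lower}.

For the corollary, let $\Theta^\circ$ be twice a matrix with orthonormal columns. Take $w^\circ=\one/K$, $\delta=1/K$, and $\kappa=\Lambda\sigma_{\rF}/3$. The prior is supported in the stated class. Since $\Lambda\ge d^4$ and $B_0\ge c_{\rF}d$, the right side of \eqref{eq:bayes} is at least $-Cv_{\rF}$. Some parameter in the class thus has $\mathfrak R_T\ge\Phi\log(T/B_0)-Cv_{\rF}$. Dividing by $\Phi\ge dKv_{\rF}/2$ gives the lower bound.

The condition on $B_0$, with a large enough constant, gives $\varpi\le Cdc_{\rF}/\Lambda^2$. Since $\|\Theta\|_F^2\le K\Lambda^2\sigma_{\rF}^2$, we obtain $\varpi\|\Theta\|_F^2\le C\Phi$. Theorem~\ref{thm:main}(a) gives the upper bound. \qed

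\subsection{Proof of Lemma~\ref{lem:info}}

We may assume that the Bayes risk is finite. Let $N_{\rF},N_{\rC}$ count the queries completed within budget $b$. Summing over these queries, define
\[
S_{\rF}:=\sigma_{\rF}^{-2}\sum_{\text{fine}}x(Y^{\rF}-\Theta^\top x)^\top,
\qquad
S_{\rC}:=\sigma_{\rC}^{-2}\sum_{\text{coarse}}x(Y^{\rC}-x^\top u),
\qquad
S:=S_{\rF}+PS_{\rC}w^\top,
\]
where $P$ projects onto the orthogonal complement of the range of $\Theta Q$. Whether a query fits within the budget is known before its covariate is drawn. Given the parameter, these sums therefore consist of at most $b$ martingale differences. The policy and the covariate law do not involve the parameter. So the likelihood $\mathsf L$ is the product of the Gaussian label densities, relative to a parameter-free measure.

\paragraph{Integration by parts on an event.}
Let $\cM$ be a self-adjoint linear map on $\R^{d\times K}$ that is a Lipschitz function of $(\Xi,h)$ and does not depend on $\kappa$. Let $E_1,\dots,E_{dK}$ be the coordinate matrices. In the coordinates $(\Xi,h)$, define the vector fields
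\[
g_i:=\kappa^{-1}\Bigl(\cM E_i,\ -\{(\Theta^\circ+\Xi)Q\}^+(\cM E_i)w\Bigr),
\]
where $+$ denotes the pseudoinverse. Along $g_i$, the matrix $\Theta$ has derivative $\cM E_i$, and $u=\Theta w$ has derivative $P(\cM E_i)w$. Hence $\log\mathsf L$ has derivative $\langle\cM S,E_i\rangle$. Writing $\mathsf q$ for the prior density,
\[
\sum_i\frac{\dv(\mathsf q\mathsf Lg_i)}{\mathsf q\mathsf L}E_i=\cM S+J_{\cM},
\qquad
J_{\cM}:=\sum_i\frac{\dv(\mathsf qg_i)}{\mathsf q}E_i .
\]
The matrix $J_{\cM}$ depends only on the parameter. The quantity $\kappa^2\E_\Pi\|J_{\cM}\|_F^2$ is finite and does not depend on $\kappa$.

Let the event $\cA$ and the matrices $H\in\R^{d\times K}$ and $G\in\R^{d\times d}$ depend only on the data. Suppose that $H-G\Theta$ and $G$ are square integrable. For fixed data, $\mathsf q\mathsf Lg_i$ is Lipschitz and vanishes on the boundary of the box. Integrating by parts, and then integrating over data in $\cA$, gives
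\begin{equation}\label{eq:ibp}
\E_\Pi\bigl[1_{\cA}\langle H-G\Theta,\ \cM S+J_{\cM}\rangle\bigr]=\E_\Pi\bigl[1_{\cA}\tr(G\cM)\bigr].
\end{equation}
Here $G$ acts by left multiplication, and the trace is over $\R^{d\times K}$.

\paragraph{The least favorable map.}
Put $y:=1$ if $\lambda\le\lambda_{\rm c}$ and $y:=1/q$ otherwise, with $q$ as in \eqref{eq:frontier}. Direct substitution gives
\begin{equation}\label{eq:dual}
A+Dy^2-D\lambda y^2=(dK-D\lambda)_+,
\qquad
\frac{(A+Dy)^2}{A+Dy^2}=\phi^\star(\lambda).
\end{equation}
Define
\[
\cM^\star H:=\varsigma\Bigl\{H-(1-y)PH\frac{ww^\top}{\|w\|^2}\Bigr\},
\qquad
\varsigma:=\frac{A+Dy}{A+Dy^2}\in[1,2].
\]
Its eigenvalues are $\varsigma$ and $\varsigma y$, with multiplicities $A$ and $D$. Thus $\tr\cM^\star=\tr(\cM^\star)^2=\phi^\star(\lambda)$. Also $\cM^\star(PS_{\rC}w^\top)=\varsigma yPS_{\rC}w^\top$. Given the parameter, orthogonality of martingale differences yields
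\begin{align}
\E\|\cM^\star S\|_F^2
&=\varsigma^2\Bigl\{\frac{\E N_{\rF}}{\sigma_{\rF}^2}(A+Dy^2)+\frac{\E N_{\rC}}{\sigma_{\rC}^2}Dy^2\|w\|^2\Bigr\}\notag\\
&\le\frac b{v_{\rF}}\,\E\bigl[\phi^\star(\lambda)-\bar\eta_b(dK-D\lambda)_+\bigr].\label{eq:score}
\end{align}
We used $c_{\rF}N_{\rF}\le(1-\bar\eta_b)b$, the identities \eqref{eq:dual}, and the fact that $\varsigma=1$ when $\lambda\le\lambda_{\rm c}$.

\paragraph{The prior term.}
On the box, $\sigma_{\min}((\Theta^\circ+\Xi)Q)\ge1$. So $P$ and the pseudoinverse are $C$-Lipschitz in $\Xi$. The maps $w\mapsto w/\|w\|$ and $w\mapsto\log\lambda$ are $C\sqrt K$-Lipschitz on the simplex. Since $\lambda_{\rm c}\ge2$, the function $y$ is $1$-Lipschitz in $\log\lambda$. Since $D\le A$, the function $\varsigma$ is $C$-Lipschitz in $y$.

For $\cM=\cM^\star$, the field $\kappa g_i$ is therefore bounded by $C$ and is $C\sqrt K$-Lipschitz. Its divergence is at most $Cp\sqrt K$ in absolute value. The prior satisfies $\E_\Pi\|\nabla\log\mathsf q\|^2=\pi^2p^2/\delta^2$. As $p\le2d^2$,
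\begin{equation}\label{eq:prior}
\E_\Pi\|J_{\cM^\star}\|_F^2\le\frac{CdK}{\kappa^2}\Bigl(p^2K+\frac{p^2}{\delta^2}\Bigr)\le\frac{Cd^7}{\delta^2\kappa^2}.
\end{equation}

\paragraph{Completing the square.}
Set
\begin{equation}\label{eq:sstar}
S_b^\star:=\frac{v_{\rF}}b\bigl(\cM^\star S+J_{\cM^\star}\bigr).
\end{equation}
Apply \eqref{eq:ibp} on the whole sample space with $H=\widehat\Theta_b$ and $G=I_d$. It gives $\E_\Pi\langle\widehat\Theta_b-\Theta,S_b^\star\rangle=\E_\Pi\Phi/b$. Since $S$ is centered given the parameter, the two terms of \eqref{eq:sstar} are orthogonal. Hence
\[
\E_\Pi L_b=\E_\Pi\|\widehat\Theta_b-\Theta-S_b^\star\|_F^2+\frac{2\E_\Pi\Phi}b-\frac{v_{\rF}^2}{b^2}\E_\Pi\bigl[\|\cM^\star S\|_F^2+\|J_{\cM^\star}\|_F^2\bigr].
\]
Substituting \eqref{eq:score} and \eqref{eq:prior} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

Let $\Theta^\circ$ be twice a matrix with orthonormal columns. Choose interior weights $w^0,w^1$ with $\rho\|w^0\|^2<\lambda_{\rm c}<\rho\|w^1\|^2$. Let $\Pi_0,\Pi_1$ be the box priors centered at these weights, with common $\delta$ and $\kappa$. Fix $\delta$ so small that, for some $a>0$,
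\[
dK-D\lambda\ge a\ \text{ under }\Pi_0,
\qquad
dK-\phi^\star(\lambda)\ge a\ \text{ under }\Pi_1 .
\]
Write $\E_i$ and $\Pr_i$ for the joint law of the parameter and the data under $\Pi_i$. Put $\mathcal E_i:=\E_i[bL_b-\Phi]/v_{\rF}$ and $n:=b\kappa^2/v_{\rF}$. We claim that for some $N$, every policy satisfies
\begin{equation}\label{eq:claim}
\mathcal E_0+\mathcal E_1>1/n\qquad\text{whenever }b\ge N\text{ and }n\ge N .
\end{equation}

The claim implies the theorem. Take $\kappa^2=Nv_{\rF}/B_0$ and the equal mixture of the two priors, which is supported on $\|\Theta\|\le3\kappa$. For every $b\ge B_0$, the mixture mean of $L_b-\Phi/b$ exceeds $v_{\rF}B_0/(2Nb^2)$. Setting $b=B_0$ gives the first bound. The second follows from $\sum_{b=B_0}^{2B_0}b^{-2}\ge1/(2B_0)$.

Suppose that \eqref{eq:claim} fails for every $N$. Then there is a sequence of policies, budgets, and scales with $b\to\infty$, $n\to\infty$, and $\mathcal E_0+\mathcal E_1\le1/n$. Adding the two instances of Lemma~\ref{lem:info} gives a constant $c_1>0$, fixed along the sequence, such that
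\begin{equation}\label{eq:tight}
\E_0\bar\eta_b\le\frac{c_1}n,
\qquad
\frac b{v_{\rF}}\E_1\|\widehat\Theta_b-\Theta-S_b^\star\|_F^2\le\frac{c_1}n .
\end{equation}

\paragraph{The policy sometimes buys too few coarse labels.}
Let $\cA:=\{\bar\eta_b\le2c_1/n\}$. Markov's inequality gives $\Pr_0(\cA)\ge1/2$. For a given $(\Xi,h)$, the two priors produce the same $\Theta$, and their coarse regression vectors differ by $\Theta(w^1-w^0)$. By the chain rule, the Kullback--Leibler divergence of the law of $(\Xi,h,\text{data})$ under $\Pi_0$ from its law under $\Pi_1$ is
\[
\frac{\E_0\bigl[N_{\rC}\|\Theta(w^1-w^0)\|^2\bigr]}{2\sigma_{\rC}^2}\le9\rho n\,\E_0\bar\eta_b\le9\rho c_1 .
\]
By data processing, this divergence is at least $\Pr_0(\cA)\log(1/\Pr_1(\cA))-\log2$. Therefore
\begin{equation}\label{eq:event}
\Pr\nolimits_1(\cA)\ge\tfrac14e^{-18\rho c_1}.
\end{equation}

\paragraph{Efficiency excludes this event.}
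We now work under $\Pr_1$. Put $e:=\sqrt{b/v_{\rF}}\,(\widehat\Theta_b-\Theta)$ and $F:=\sqrt{v_{\rF}/b}\,S_{\rF}$. Both are bounded in $L_2$; for $e$ this follows from $\mathcal E_1\le1/n-\mathcal E_0$ and Lemma~\ref{lem:info}. Let $G:=(c_{\rF}/b)\sum_{\text{fine}}xx^\top$. For each fixed Lipschitz map $\cM$, the following three quantities tend to zero in $L_2$:
\[
\sqrt{v_{\rF}/b}\,J_{\cM},
\qquad
1_{\cA}\sqrt{v_{\rF}/b}\,S_{\rC},
\qquad
1_{\cA}(G-I_d).
\]
The first has second moment $O(1/n)$. On $\cA$, the sum $S_{\rC}$ agrees with the martingale stopped after $\lfloor2c_1b/(nc_{\rC})\rfloor$ coarse queries, so the second also has second moment $O(1/n)$. For the third, $\sum_{\text{fine}}(xx^\top-I_d)$ is a martingale sum with second moment at most $bdL_x^2$. Also $c_{\rF}N_{\rF}/b\to1$ uniformly on $\cA$, because less than $\bar c$ of the budget is unspent.

Apply \eqref{eq:ibp} first to $\widehat\Theta_b-\Theta$. Then apply it to $(v_{\rF}/b)S_{\rF}$, which has the form $H-G\Theta$. Using the three limits, we obtain
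\begin{equation}\label{eq:two}
\E_1[1_{\cA}\langle e,\cM F\rangle]=\E_1[1_{\cA}\tr\cM]+o(1),
\qquad
\E_1[1_{\cA}\langle F,\cM F\rangle]=\E_1[1_{\cA}\tr\cM]+o(1).
\end{equation}
The same limits and \eqref{eq:tight} show that $1_{\cA}(e-\cM^\star F)\to0$ in $L_2$.

Let $\mathcal D:=\cM^\star-I$. Subtracting the two identities in \eqref{eq:two} with $\cM=\mathcal D$ gives
\[
\E_1[1_{\cA}\|\mathcal DF\|_F^2]=\E_1[1_{\cA}\langle e-F,\mathcal DF\rangle]+o(1)=o(1).
\]
The second identity with $\cM=\mathcal D^2$ then gives $\E_1[1_{\cA}\tr\mathcal D^2]=o(1)$. But
\[
\tr\mathcal D^2=\phi^\star(\lambda)-2\phi^\star(\lambda)+dK\ge a .
\]
Thus $\Pr_1(\cA)\to0$, which contradicts \eqref{eq:event}. This proves \eqref{eq:claim} and the theorem. \qed

\end{document}
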